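# Sharp Ergodic Convergence Rates for the Variable Stepsize Bregman Operator Splitting Algorithm with Total Variation Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hager, Yashtini, and Zhang proved that the ergodic means of the variable stepsize Bregman operator splitting algorithm (BOSVS) have objective error $\mathcal O(1/k)$ and, under strong convexity and uniqueness assumptions, solution error $\mathcal O(1/\sqrt k)$. We determine how far these rates can be improved for least squares problems regularized by isotropic total variation, with or without an added quadratic term. Each problem has a degree $d\ge1$, defined by an error bound for its multipliers. Put $\theta=1/(2^{d+1}-2)$. The distance from the ergodic mean to the solution set is $\mathcal O(k^{-1/2-\theta})$, with an extra factor $\log k$ when $d=1$. Averaging only the second half of the iterates gives objective error $\mathcal O(k^{-1-\theta})$. For every $d$, explicit denoising problems on images with $d+1$ columns attain these rates. The first rate is attained for every choice of the algorithm parameters, from a suitable starting guess. For a range of parameters and small data, both are attained from the zero starting guess, and no convex combination of the iterates beyond a fixed index has a better exponent. Hence the exponents $1$ and $1/2$ are the best that hold for all image sizes.

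**Key words.** BOSVS, ADMM, total variation, ergodic convergence, lower bounds, error bounds, singularity degree

**AMS subject classifications.** 65K10, 90C25, 90C60, 94A08

## 1. Introduction

This paper studies the sharpness of the convergence rates known for the variable stepsize Bregman operator splitting algorithm (BOSVS) when it is applied to

$$\min_{u\in\mathbb C^N}\ F(u):=\phi(Bu)+H(u),\qquad H(u)=\tfrac12\|Au-f\|^2. \tag{1.1}$$

The argument $w\in\mathbb C^l$ of $\phi$ is partitioned into blocks $w_i$, and

$$\phi(w)=\alpha\sum_i\|w_i\|+\frac\gamma2\|w\|^2,\qquad \alpha>0,\quad\gamma\ge0. \tag{1.2}$$

When $\gamma=0$ and $(Bu)_i$ collects the finite differences at pixel $i$, this is isotropic total variation regularization [18]. Taking $\gamma>0$ makes $\phi$ strongly convex.

BOSVS [4] treats the constraint $Bu=w$ by a linearized alternating direction method of multipliers (ADMM). Its proximal parameter comes from the Barzilai–Borwein formula [1] and a nonmonotone line search. Hager, Yashtini, and Zhang [9] analyzed the ergodic mean

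$$\mathbf u_k=\frac1k\sum_{j=1}^k u^{j+1}.$$

They proved that $F(\mathbf u_k)-F^*=\mathcal O(1/k)$ for convex $\phi$, where $F^*$ is the optimal value. They also proved that $\|\mathbf u_k-u^*\|=\mathcal O(1/\sqrt k)$ if $\phi$ is strongly convex at the solution and $\mathcal N(A)\cap\mathcal N(B)=\{0\}$. In their total variation experiments, the fitted exponents for the objective error were 1.6, 1.2, and 0.9, and the best iterates were much more accurate than the means. One may therefore ask whether total variation problems admit better exponents, perhaps for a different average.

The answer depends on the multipliers. In section 2 we attach to (1.1)–(1.2) an integer $d$, its *degree*, which satisfies $1\le d\le\max\{1,\dim\mathcal N(B^\top)\}$. Throughout the paper,

$$m=2^d,\qquad \theta=\frac1{2m-2},\qquad \widetilde{\mathbf u}_k=\frac1k\sum_{j=k+1}^{2k}u^j. \tag{1.3}$$

We prove three results.

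1. *Upper bounds (Theorem 4.1).* For all $A$, $B$, $f$, parameters, and starting guesses, the distance from $\mathbf u_k$ to the solution set is $\mathcal O(k^{-1/2-\theta})$ if $d\ge2$ and $\mathcal O(k^{-1}\log k)$ if $d=1$. The tail mean $\widetilde{\mathbf u}_k$ has distance $\mathcal O(k^{-1/2-\theta})$ and objective error $\mathcal O(k^{-1-\theta})$. Neither strong convexity nor uniqueness is needed.

2. *The ergodic mean (Theorem 5.4).* Consider images with $p\ge2$ rows and $d+1$ columns, with Neumann boundary conditions. For every $\gamma\ge0$ and every choice of the parameters, there are a denoising problem ($A=I$) of degree $d$ and a starting guess for which $\|\mathbf u_k-u^*\|$ has exactly the order just stated. The objective error of $\mathbf u_k$ has exact order $1/k$.

3. *Other averages (Theorem 6.5).* Suppose that the parameters of section 3 satisfy $\beta=0$, $C>0$, and $\delta_{\min}\le1$, as in the experiments of [9]. If $\alpha$ and $f$ in these problems are scaled to be small, then the zero starting guess gives iterates with solution error of exact order $k^{-1/2-\theta}$ and objective error of exact order $k^{-1-\theta}$. The same lower bounds hold for every convex combination of $u^{k_0},\dots,u^k$, where $k_0$ is fixed. This run coincides with exact ADMM, that is, the split Bregman method [8].

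For images with two rows and $d+1$ columns, $\dim\mathcal N(B^\top)=d$, so these are the exact worst-case exponents for that image size. The gain $\theta$ is $1/2$ for two columns, $1/6$ for three, and only $1/254$ for eight. When $\gamma>0$, the examples satisfy the hypotheses of [9, Thm. 5.3], so the exponent $1/2$ in that theorem cannot be increased.

Each lower bound concerns one finite-dimensional problem and holds for all large $k$. In comparison, Davis and Yin [5] showed that the $\mathcal O(1/k)$ ergodic rates of splitting schemes are sharp, while their slow nonergodic examples are infinite-dimensional. Chen, Sun, Yuan, Zhang, and Zhao [3] recently obtained lower bounds of order $k^{-1/2}$ for the ergodic KKT residual of ADMM, and for the ergodic distance of linearized ADMM on linear programs. Their problems have fixed dimension but change with $k$. In the positive direction, ADMM is locally linearly convergent on total variation problems under nondegeneracy assumptions [7, 13]. The data in our examples are degenerate, and we make no claim about typical images.

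Error bounds with exponent $2^{-d}$, and the chains of squares that make them sharp, are known from the work of Wang and Pang [21] and Sturm [19]; see [15] for products of cones. Such bounds were converted into rates for fixed point iterations in [2, 6, 14]. In particular, the exponent $\theta$ occurs in the upper bound of Drusvyatskiy, Li, and Wolkowicz [6] for alternating projections. Ochiai, Sekiguchi, and Waki found exact rates for alternating projections [16] and showed that this bound is attained in singularity degree two [17]. Here we realize a chain of squares of any length inside the ordinary discrete gradient, show that a BOSVS trajectory follows it for all time, and compute the resulting primal errors.

Section 2 develops two error bounds, and section 3 states BOSVS and its basic properties. The upper bounds are proved in section 4. Section 5 constructs the examples and treats the ergodic mean, while section 6 treats the individual iterates and other averages.

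**Notation.** The conjugate transpose is denoted by $\top$, and $\langle x,y\rangle=\operatorname{Re}x^\top y$. Norms without a subscript are Euclidean, and $\mathcal N$ denotes a null space. A dot denotes an increment: $\dot x^k=x^{k+1}-x^k$. The letter $c$ is a generic positive constant, independent of $k$. For positive $a'_k$, the relation $a_k\asymp a'_k$ means that $a'_k/c\le a_k\le ca'_k$ for all large $k$.

## 2. Some error bounds

Since $F$ is a coercive function of $(Au,Bu)$, the solution set $U^*$ of (1.1) is nonempty. We use the Lagrangian

$$\mathcal L(u,w,y)=H(u)+\phi(w)+\langle y,Bu-w\rangle,$$

so $y$ is the negative of the multiplier $b$ in [9]. Its saddle points $x^*=(u^*,w^*,y^*)$ are characterized by

$$\nabla H(u^*)+B^\top y^*=0,\qquad y^*\in\partial\phi(w^*),\qquad w^*=Bu^*.$$

They form a set $X^*=\{(u,Bu,y):u\in U^*,\ y\in Y^*\}$.

Let $K=\{s:\|s_i\|\le\alpha\text{ for all }i\}$. The elements of $\partial\phi(w)$ are the vectors $\gamma w+s$ with $s\in K$ and $\langle s_i,w_i\rangle=\alpha\|w_i\|$ for all $i$. Given $x^*\in X^*$, put $s^*=y^*-\gamma w^*$ and $G(u,w)=\mathcal L(u,w,y^*)-F^*$. Expanding the quadratic terms gives

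$$G(u,w)=\tfrac12\|A(u-u^*)\|^2+\tfrac\gamma2\|w-w^*\|^2+\sum_i\big(\alpha\|w_i\|-\langle s_i^*,w_i\rangle\big). \tag{2.1}$$

Every term is nonnegative, and $F(u)-F^*=G(u,Bu)$. Hence $Au^*$ and $\gamma w^*$ do not depend on $x^*$. If $s\in K$ and $B^\top s=B^\top s^*$, then $\langle s,w^*\rangle=\langle s^*,w^*\rangle$. It follows that

$$Y^*=\gamma w^*+S,\qquad S=\{s\in K:B^\top s=B^\top s^*\}.$$

The first error bound uses an argument familiar from the group lasso [20].

**Proposition 2.1.** *For $(u,w)$ in a bounded set,*
$$\operatorname{dist}(u,U^*)^2\le c\big(G(u,w)+\|Bu-w\|^2\big).$$

*Proof.* Let $\Lambda_i=\{0\}$ if $\|s_i^*\|<\alpha$, and otherwise let $\Lambda_i$ be the ray generated by $s_i^*$. In the first case, the $i$th term of the sum in (2.1) is at least $(\alpha-\|s_i^*\|)\|w_i\|$. In the second case,

$$\big\|w_i-\alpha^{-1}\|w_i\|s_i^*\big\|^2=2\alpha^{-1}\|w_i\|\big(\alpha\|w_i\|-\langle s_i^*,w_i\rangle\big).$$

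Thus $\operatorname{dist}(w_i,\Lambda_i)^2\le cG(u,w)$ on bounded sets. Moreover, $U^*$ is the polyhedron defined by $Au=Au^*$, $\gamma Bu=\gamma w^*$, and $(Bu)_i\in\Lambda_i$ for all $i$. By Hoffman's theorem [12], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. This gives the result. □

The second bound follows by facial reduction, as in [19, 21].

**Proposition 2.2.** *There is an integer $d$ with $1\le d\le\max\{1,\dim\mathcal N(B^\top)\}$ such that*
$$\operatorname{dist}(s,S)^{2^d}\le c\,\|B^\top(s-s^*)\|\quad\text{for all }s\in K. \tag{2.2}$$

*Proof.* Write $\epsilon=\|B^\top(s-s^*)\|$, which is bounded on $K$. For a set $J$ of blocks, let $V_J=\{z\in\mathcal N(B^\top):z_i=0\text{ for }i\in J\}$. Suppose that

$$\operatorname{dist}(s,s^*+V_J)\le c\,\epsilon^{1/2^n}\quad\text{for all }s\in K. \tag{2.3}$$

This holds for $J=\emptyset$ and $n=0$. Let $W=\{s:\|s_i\|<\alpha\text{ for }i\notin J\}$.

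*Case 1: $s^*+V_J$ contains a point $\bar s\in W$.* The projection of $s\in K$ onto $s^*+V_J$ agrees with $s^*$ on $J$, and its other blocks have norm at most $\alpha+c\epsilon^{1/2^n}$. Moving it a fraction $\mathcal O(\epsilon^{1/2^n})$ of the way to $\bar s$ gives a point of $S$. Hence (2.2) holds with $d=\max\{1,n\}$.

*Case 2: there is no such point.* Separating $W$ from $s^*+V_J$ gives $v\ne0$ with $v\perp V_J$, $v_i=0$ on $J$, and $\alpha\sum\|v_i\|\le\langle v,s^*\rangle$. Thus $s_i^*=\alpha v_i/\|v_i\|$ whenever $v_i\ne0$. For these blocks and $s\in K$, we have $\|s_i-s_i^*\|^2\le2\langle s_i^*,s_i^*-s_i\rangle$. Therefore

$$\sum_i\frac{\|v_i\|}{2\alpha}\|s_i-s_i^*\|^2\le\langle v,s^*-s\rangle\le c\,\epsilon^{1/2^n}.$$

Add these blocks to $J$. If $V_J$ does not change, then (2.3) persists with the same $n$. Otherwise it holds with $n+1$.

Since $J$ grows, Case 1 is eventually reached. The integer $n$ increases only when $\dim V_J$ decreases, which proves the bound on $d$. □

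We call the smallest integer $d\ge1$ satisfying (2.2) the *degree* of the problem. It plays the role of the singularity degree of the system defining $S$.

## 3. BOSVS

In terms of $x^k=(u^k,w^k,y^k)$, the algorithm of [4, 9] is as follows.

> **Algorithm 1 (BOSVS).** Choose $\tau,\eta>1$, $\beta,C\ge0$, $\rho,\delta_{\min}>0$, and $\xi,\sigma\in(0,1)$. Let $0\le\xi_k\le\min\{\xi,(1-1/k)^2\}$. Set $\delta_0=q_1=1$, $Q_1=0$, and $\Delta_1=\delta_{\min}$. Given $x^1$, repeat for $k=1,2,\dots$
>
> 1. Set $\hat\delta_1=1$. For $k>1$, set $q_k=\|A\dot u^{k-1}\|^2/\|\dot u^{k-1}\|^2$ and $\hat\delta_k=\max\{\Delta_k,q_k\}$.
> 2. Try $\delta_k=\hat\delta_k,\eta\hat\delta_k,\eta^2\hat\delta_k,\dots$, computing $u^{k+1}$ from
> $$\delta_k\dot u^k+\nabla H(u^k)+B^\top\big(y^k+\rho(Bu^{k+1}-w^k)\big)=0,$$
> until
> $$Q_{k+1}:=\xi_kQ_k+\sigma\big(\delta_k\|\dot u^k\|^2+\rho\|Bu^{k+1}-w^k\|^2\big)-\|A\dot u^k\|^2\ge-C/k^2.$$
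> 3. Set $\Delta_{k+1}=\tau\Delta_k$ if $\delta_k>\max\{\delta_{k-1},\Delta_k\}$, and $\Delta_{k+1}=\Delta_k$ otherwise.
> 4. Compute $w^{k+1}$ from $y^k+\rho(Bu^{k+1}-w^{k+1})-\beta\dot w^k\in\partial\phi(w^{k+1})$.
> 5. Set $y^{k+1}=y^k+\rho(Bu^{k+1}-w^{k+1})$.

If $\dot u^{k-1}=0$, the quotient in Step 1 is undefined, and we take $q_k=q_{k-1}$.

Define $s^{k+1}=y^{k+1}-\beta\dot w^k-\gamma w^{k+1}$. By Step 4, $s^{k+1}\in K$ and $\langle s_i^{k+1},w_i^{k+1}\rangle=\alpha\|w_i^{k+1}\|$. Steps 2 and 5 give

$$B^\top(s^{k+1}-s^*)+A^\top A(u^{k+1}-u^*)+\gamma B^\top(w^{k+1}-w^*)=(A^\top A-\delta_kI)\dot u^k-(\rho+\beta)B^\top\dot w^k, \tag{3.1}$$

$$Bu^{k+1}-w^{k+1}=\dot y^k/\rho. \tag{3.2}$$

The first part of the next lemma is from [4]. The second part allows us to disregard the tolerance $C/k^2$ in the asymptotic analysis.

**Lemma 3.1.** *The $\delta_k$ lie between two positive constants, and the number of $k$ with $\delta_{k+1}>\delta_k$ is bounded. These bounds depend only on $\|A\|$ and the parameters. For all large $k$,*
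$$\|A\dot u^k\|^2\le\delta_k\|\dot u^k\|^2. \tag{3.3}$$
*If $A=I$, then (3.3) holds for all $k$.*

*Proof.* Let $\bar\delta=\max\{1,\|A\|^2/\sigma\}$. Since $\xi_kQ_k\ge-C/k^2$, every trial value at least $\bar\delta$ is accepted. If $k\ge2$ and $\Delta_k\ge\bar\delta$, then $\delta_k=\Delta_k=\Delta_{k+1}$. Thus $\Delta_k$ changes a bounded number of times, and

$$\min\{1,\delta_{\min}\}\le\delta_k\le\max\{\eta\bar\delta,\Delta_k\}.$$

If $k\ge2$ and $\Delta_{k+2}=\Delta_k$, then $\delta_{k+1}\le\max\{\delta_k,\Delta_k\}=\delta_k$. In that case $q_{k+1}\le\delta_{k+1}\le\delta_k$, which gives (3.3). If $A=I$, then $\delta_k\ge q_k=1$ for all $k$. □

The following is a version of the usual ADMM estimate [9, 10]. It uses the norm

$$\|x\|_k^2=\delta_k\|u\|^2+(\rho+\beta)\|w\|^2+\rho^{-1}\|y\|^2.$$

**Lemma 3.2.** *Suppose that (3.3) holds at iteration $k$, and let $x^*\in X^*$. For $x=(u^*,w^*,y)$ with $y$ arbitrary,*
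$$\|x^{k+1}-x\|_k^2+2\big(\mathcal L(u^{k+1},w^{k+1},y)-F^*\big)\le\|x^k-x\|_k^2. \tag{3.4}$$
*If $k\ge2$, then, with $c$ depending only on the parameters,*
$$\|x^{k+1}-x^*\|_k^2+c^{-1}\|\dot x^k\|^2+G(u^{k+1},w^{k+1})\le\|x^k-x^*\|_k^2. \tag{3.5}$$

*Proof.* Since $H$ is quadratic and $\phi$ is convex,

$$H(u^{k+1})-H(u^*)=\langle\nabla H(u^k),u^{k+1}-u^*\rangle+\tfrac12\|A\dot u^k\|^2-\tfrac12\|A(u^k-u^*)\|^2,$$
$$\phi(w^{k+1})-\phi(w^*)\le\langle y^{k+1}-\beta\dot w^k,w^{k+1}-w^*\rangle.$$

Add these relations and the term $\langle y,Bu^{k+1}-w^{k+1}\rangle$. Substitute $\nabla H(u^k)=-\delta_k\dot u^k-B^\top(y^{k+1}+\rho\dot w^k)$ and use (3.2). The inner products sum to

$$-\delta_k\langle\dot u^k,u^{k+1}-u^*\rangle-(\rho+\beta)\langle\dot w^k,w^{k+1}-w^*\rangle-\rho^{-1}\langle\dot y^k,y^{k+1}-y\rangle-\langle\dot w^k,\dot y^k\rangle.$$

Completing the squares gives (3.4) with two additional nonnegative terms on the left:

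$$\Gamma_1=\delta_k\|\dot u^k\|^2-\|A\dot u^k\|^2+\|A(u^k-u^*)\|^2,\qquad \Gamma_2=\beta\|\dot w^k\|^2+\rho^{-1}\|\dot y^k+\rho\dot w^k\|^2.$$

Now take $y=y^*$. Since $\|A\dot u^k\|^2\le2\|A(u^k-u^*)\|^2+2\|A(u^{k+1}-u^*)\|^2$, we have

$$\delta_k\|\dot u^k\|^2\le2\Gamma_1+4G(u^{k+1},w^{k+1}).$$

Also, $\|\dot w^k\|^2+\|\dot y^k\|^2\le c\Gamma_2$. This is clear when $\beta>0$. When $\beta=0$ and $k\ge2$, it follows from the monotonicity relation $\langle\dot y^k,\dot w^k\rangle\ge0$. These bounds yield (3.5). □

## 4. Ergodic convergence analysis of BOSVS

The dual error bound determines the speed of $x^k$, and the primal error bound transfers this speed to the means.

**Theorem 4.1.** *Suppose that (1.1)–(1.2) has degree $d$, and let $\theta$ be given by (1.3). For any parameters and starting guess, BOSVS converges to some $x^*\in X^*$, and*
$$\|x^k-x^*\|\le ck^{-\theta},\qquad \operatorname{dist}(\widetilde{\mathbf u}_k,U^*)\le ck^{-1/2-\theta},\qquad F(\widetilde{\mathbf u}_k)-F^*\le ck^{-1-\theta}.$$
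*Moreover, $\operatorname{dist}(\mathbf u_k,U^*)$ is $\mathcal O(k^{-1/2-\theta})$ if $d\ge2$ and $\mathcal O(k^{-1}\log k)$ if $d=1$.*

*Proof.* By Lemma 3.1, we may restrict attention to large $k$, for which $\delta_{k+1}\le\delta_k$ and (3.5) holds. In particular, the iterates are bounded. Define

$$E_k=\min_{x^*\in X^*}\|x^k-x^*\|_k^2,\qquad \mu_k^2=\|\dot x^k\|^2+\|A(u^{k+1}-u^*)\|^2+\gamma\|w^{k+1}-w^*\|^2.$$

The number $\mu_k$ does not depend on $x^*$, so (3.5) gives $\mu_k^2\le c(E_k-E_{k+1})$.

By (3.1) and (3.2), both $B^\top(s^{k+1}-s^*)$ and $Bu^{k+1}-w^{k+1}$ are $\mathcal O(\mu_k)$. Hence (2.2) gives $\operatorname{dist}(y^{k+1},Y^*)\le c\mu_k^{1/m}$. For a fixed $x^*$, the sum in (2.1) at $w^{k+1}$ equals

$$\langle s^{k+1}-s^*,w^{k+1}\rangle=\langle B^\top(s^{k+1}-s^*),u^{k+1}\rangle-\langle s^{k+1}-s^*,Bu^{k+1}-w^{k+1}\rangle\le c\mu_k.$$

Proposition 2.1 then gives $\operatorname{dist}(u^{k+1},U^*)^2\le c\mu_k$. Since $m\ge2$, we obtain

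$$E_{k+1}^m\le c\mu_k^2\le c(E_k-E_{k+1}).$$

This recurrence implies $E_k\le ck^{-1/(m-1)}=ck^{-2\theta}$. Indeed, if $E_{k+1}\ge E_k/2>0$, then

$$E_{k+1}^{1-m}-E_k^{1-m}\ge(m-1)E_k^{-m}(E_k-E_{k+1})\ge1/c.$$

If $0<E_{k+1}<E_k/2$, the same difference is at least $E_k^{1-m}\ge1/c$.

By (3.5), $\|x^j-x^k\|\le c\sqrt{E_k}$ for $j\ge k$. Thus $x^k$ converges to a point $x^*\in X^*$ at the stated rate. Summing (3.5) for this point gives

$$\sum_{j\ge k}\big(\|\dot x^j\|^2+G(u^{j+1},w^{j+1})\big)\le ck^{-2\theta}. \tag{4.1}$$

Proposition 2.1, (3.2), and the Cauchy–Schwarz inequality now yield

$$\sum_{j=k+1}^{2k}\operatorname{dist}(u^j,U^*)\le ck^{1/2-\theta}.$$

The distance to $U^*$ is convex, so this proves the distance bound for $\widetilde{\mathbf u}_k$. Summing over dyadic intervals proves the bound for $\mathbf u_k$, since $\theta=1/2$ exactly when $d=1$.

Finally, let $\widetilde{\mathbf w}_k$ be the corresponding tail mean of the $w^j$. By convexity and (4.1), $G(\widetilde{\mathbf u}_k,\widetilde{\mathbf w}_k)\le ck^{-1-2\theta}$. By (3.2),

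$$B\widetilde{\mathbf u}_k-\widetilde{\mathbf w}_k=\frac{y^{2k}-y^k}{\rho k}=\mathcal O(k^{-1-\theta}).$$

Since $G$ is Lipschitz on bounded sets, $G(\widetilde{\mathbf u}_k,B\widetilde{\mathbf u}_k)\le ck^{-1-\theta}$. □

## 5. Lower bounds for the ergodic mean

Fix integers $p\ge2$ and $d\ge1$, and consider images with $p$ rows and $d+1$ columns. All data and iterates in sections 5 and 6 are real.

The entries of $Bu$ are the horizontal differences $u(i,j+1)-u(i,j)$ and the vertical differences $u(i+1,j)-u(i,j)$, one for each edge of the grid. The block at pixel $(i,j)$ consists of whichever of these two differences exist. We take $A=I$ and $\alpha=\sqrt2$, and $\gamma\ge0$ is arbitrary.

The blocks at the pixels $(1,1),\dots,(1,d)$ are called *tight* and are numbered $1,\dots,d$. Their edges form a tree. All other blocks are *slack*, and $\Pi$ denotes the coordinate projection onto the slack blocks. We write the $j$th tight block of a vector $v$ as $v_j=(v_j',v_j'')$, with the horizontal entry first. With $v_0'=0$,

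$$(B^\top v)(1,j)=v_{j-1}'-v_j'-v_j'',\qquad1\le j\le d. \tag{5.1}$$

For $1\le j\le d$, consider the grid square with upper left corner $(1,j)$. Let $\zeta^j$ equal $1$ on its top and right edges, $-1$ on its left and bottom edges, and $0$ elsewhere. Then $B^\top\zeta^j=0$. The nonzero tight blocks of $\zeta^j$ are $(1,-1)$ in position $j$ and, when $j<d$, $(0,1)$ in position $j+1$.

Let $Z$ consist of the vectors in $\mathcal N(B^\top)$ whose tight blocks vanish, and let $z$ be the projection of $\zeta^d$ onto $Z^\perp$. Then $B^\top z=0$, and $z$ has the same tight blocks as $\zeta^d$. The expression $\|B^\top v\|+\sum_{j\le d}\|v_j\|$ is a norm on $Z^\perp$. Applying it to $v-v_d'z$ and using (5.1) with $j=d$ gives

$$\|v-v_d'z\|\le c\Big(\|B^\top v\|+\sum_{j<d}\|v_j\|\Big)\quad\text{for }v\in Z^\perp. \tag{5.2}$$

We now define the data. Let $g_0(1,j)=j$, and let $g_0(i,j)=j+i/2$ for $i\ge2$. For a small $t_0>0$, form $g$ from $g_0$ by adding $t_0$ at pixel $(1,d+1)$ and subtracting $t_0$ at pixel $(2,d)$. Set

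$$f=B^\top Bg,\qquad y^*=Bg-t_0z. \tag{5.3}$$

The tight blocks of $Bg$ are $(1,1)$, except that the last is $(1+t_0,1-t_0)$. Hence all tight blocks of $y^*$ equal $(1,1)$. The slack blocks of $Bg_0$ have norm at most $\sqrt5/2$, so those of $y^*$ have norm at most $1.2$ when $t_0$ is small.

It follows that $x^*=(0,0,y^*)\in X^*$ and that $u^*=0$ is the unique solution. Note that $s^*=y^*\perp Z$. By (2.1),

$$F(u)-F^*\ge(\sqrt2-1.2)\,\|\Pi Bu\|. \tag{5.4}$$

The constants in Lemmas 5.1 and 5.2, and in (5.7) and (5.8), do not depend on $t_0$. The first lemma exhibits the chain of squares.

**Lemma 5.1.** *Let $s\in K$, $v=s-y^*$, $\pi=B^\top v$, and $\pi_j=\pi(1,j)$. For $1\le j\le d$,*
$$\tfrac12\|v_j\|^2\le\pi_j-v_{j-1}', \tag{5.5}$$
$$\|v_j\|^{2^j}\le c(\pi_1+\|\pi\|^2)\le c\|\pi\|. \tag{5.6}$$

*Proof.* The inequality $\|(1,1)+v_j\|^2\le2$ is equivalent to $\frac12\|v_j\|^2\le-v_j'-v_j''$. By (5.1), this is (5.5). In particular, $\|v_1\|^2\le2\pi_1$. For $j\ge2$, raising (5.5) to the power $2^{j-1}$ gives

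$$\|v_j\|^{2^j}\le c\big(\|\pi\|^{2^{j-1}}+\|v_{j-1}\|^{2^{j-1}}\big).$$

Since $\pi$ is bounded, (5.6) follows by induction. □

**Lemma 5.2.** *For each sufficiently small $t>0$, there is $\hat y\in K$ such that*
$$\|\hat y-y^*-tz\|\le ct^2\quad\text{and}\quad\|B^\top(\hat y-y^*)\|\le ct^m.$$

*Proof.* Let $\zeta^0$ be the unit vector on the vertical edge of block 1. Put $\psi_d=-t$ and $\psi_{j-1}=2\psi_j^2$, so that $\psi_0=(2t)^m/2$. Define

$$\hat y=y^*+tz-\sum_{j=0}^{d-1}\psi_j\zeta^j.$$

Since $B^\top(\hat y-y^*)=-\psi_0B^\top\zeta^0$, both estimates hold. The $j$th tight block of $\hat y$ is $(1-\psi_j,\,1+\psi_j-\psi_{j-1})$. For $t\le1/4$, its squared norm is

$$2-3\psi_j^2+\psi_j^2(1-2\psi_j)^2\le2.$$

The slack blocks have norm less than $\sqrt2$ when $t$ is small. □

These lemmas show that the problem has degree exactly $d$. Indeed, (5.6) gives (2.3) with $J$ the set of tight blocks and $n=d$, and Case 1 of that proof applies with $\bar s=y^*$. (For complex $s$, take real parts in Lemma 5.1.) In particular, $S\subset y^*+Z$. Since $z\perp Z$, Lemma 5.2 excludes a smaller degree.

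Define the line $x(t)=(0,0,y^*+tz)$. We next show that an iterate near $x(t)$ stays near it for a long time. For $\hat y$ as in Lemma 5.2, we have $\phi(w)\ge\langle\hat y,w\rangle$, and therefore

$$\mathcal L(u,w,\hat y)-F^*\ge\tfrac12\|u\|^2+\langle B^\top(\hat y-y^*),u\rangle\ge-ct^{2m}.$$

By Lemma 3.1, (3.4) holds at every iteration, and the product of all the factors $\max\{1,\delta_{k+1}/\delta_k\}$ is bounded. Iterating (3.4) with $y=\hat y$ thus gives

$$\|x^{k+n}-x(t)\|\le c\big(\|x^k-x(t)\|+t^2+\sqrt n\,t^m\big) \tag{5.7}$$

for all $k\ge1$ and $n\ge0$. In the same way, (3.4) with $y=y^*$ and (3.5) give

$$\|x^{k+n}-x^*\|^2+\sum_{j>k}\big(\|\dot x^j\|^2+\|u^{j+1}\|^2\big)\le c\|x^k-x^*\|^2. \tag{5.8}$$

The key point of the next lemma is that, before (5.7) ceases to be useful, (5.8) forces the iterates back to the line. From now on, write $v^k=s^k-y^*$ and $\pi^k=B^\top v^k$.

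**Lemma 5.3.** *There is $\nu>0$ such that the following holds for all sufficiently small $t_0$. Suppose that, at some iteration $k_1$,*
$$w^{k_1}=0,\qquad y^{k_1}\perp Z,\qquad\|x^{k_1}-x(t_0)\|\le\nu t_0.$$
*Then $\Pi w^k=0$ for all $k\ge k_1$, and*
$$(v^k)_d'\asymp k^{-\theta},\qquad\|x^k-x^*\|\asymp k^{-\theta}.$$

*Proof.* We take $\nu\le1/2$. By (5.8), $\|x^k-x^*\|\le ct_0$ for $k\ge k_1$. For small $t_0$ and $k>k_1$, the slack blocks of $s^k$ therefore have norm less than $\sqrt2$, which forces $\Pi w^k=0$. Thus $w^k\perp Z$, and (3.2) shows that $y^k\perp Z$ and $v^k\perp Z$ for $k>k_1$. The limit of $y^k$ lies in $S\subset y^*+Z$, so it equals $y^*$. The upper bounds now follow from Theorem 4.1.

For the lower bounds, call a pair $(k,t)$ *good* if $k\ge k_1$, $t>0$, and $\|x^k-x(t)\|\le\nu t$. The pair $(k_1,t_0)$ is good. Since $\|z\|\ge1$, every good pair satisfies

$$t/2\le\|x^k-x^*\|\le ct.$$

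In particular, $t\le ct_0$, and we may assume that $t\le\nu$.

Given a good pair, put $n=\lceil\nu^2t^{2-2m}\rceil\le2\nu^2t^{2-2m}$. By (5.7) and the definition of $s^j$,

$$\|x^j-x(t)\|+\|v^j-tz\|\le c\nu t\le t/2\quad\text{for }k<j\le k+2n+1. \tag{5.9}$$

Here $c$ is independent of $\nu$ and $t_0$, and we fix $\nu$ so that the second inequality holds. By (5.8), some $j$ with $k+n<j\le k+2n$ satisfies

$$\|\dot x^j\|^2+\|u^{j+1}\|^2\le ct^2/n\le c\nu^{-2}t^{2m}.$$

Set $k^+=j+1$ and $t^+=(v^{k^+})_d'$. By (5.9), $t^+\ge t/2$. By (3.2) and (3.1), $w^{k^+}$ and $\pi^{k^+}$ are $\mathcal O(t^m)$. By (5.6), the first $d-1$ tight blocks of $v^{k^+}$ are $\mathcal O(t^2)$. Hence (5.2) gives

$$\|x^{k^+}-x(t^+)\|\le c_\nu t^2,$$

where $c_\nu$ is independent of $t_0$. When $t_0$ is small, the right side is at most $\nu t^+$, so $(k^+,t^+)$ is good.

Repeating this construction gives an infinite sequence of good pairs. Every large $j$ lies in $(k^+,k^{++}]$ for three consecutive pairs $(k,t)$, $(k^+,t^+)$, and $(k^{++},t^{++})$. Then $j\ge\nu^2t^{2-2m}$, which means that $t\ge(\nu^2/j)^\theta$. By (5.9) for the middle pair, both $(v^j)_d'$ and $\|x^j-x^*\|$ are at least $t^+/2\ge t/4$. □

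**Theorem 5.4.** *Fix $p\ge2$, $d\ge1$, $\gamma\ge0$, and any BOSVS parameters. Let $A=I$ and $\alpha=\sqrt2$, and let $f$ be given by (5.3) with $t_0$ sufficiently small. This problem has degree $d$, and from the starting guess $x^1=(0,0,Bg)$,*
$$F(\mathbf u_k)-F^*\asymp\frac1k,\qquad \|\mathbf u_k-u^*\|\asymp\begin{cases}k^{-1}\log k&\text{if }d=1,\\ k^{-1/2-\theta}&\text{if }d\ge2.\end{cases} \tag{5.10}$$

*Proof.* Since $x^1=x(t_0)$, Lemma 5.3 applies with $k_1=1$. Let $\mathbf w_k$ be the ergodic mean of the $w^{j+1}$. By (3.2),

$$k(B\mathbf u_k-\mathbf w_k)=(y^{k+1}-y^1)/\rho. \tag{5.11}$$

Sum (3.1) over the first $k$ iterations. The sum of the right sides is bounded, by summation by parts, because the iterates are bounded and $\delta_k$ has bounded variation. Using (5.11), we obtain

$$k(I+\gamma B^\top B)\mathbf u_k=-\sum_{j=2}^{k+1}\pi^j+\mathcal O(1).$$

By (3.1), (3.2), and (5.8), $\sum_j\|\pi^j\|^2<\infty$. By (5.6) and Lemma 5.3, $\pi_1^j\ge j^{-m\theta}/c-\|\pi^j\|^2$ for large $j$. Since $m\theta=\frac12+\theta$, the entry at pixel $(1,1)$ gives

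$$k\|\mathbf u_k\|\ge c^{-1}\sum_{j\le k}j^{-1/2-\theta}-c.$$

This is the lower bound for the distance. The upper bound is in Theorem 4.1.

By (5.11), $k\Pi B\mathbf u_k$ converges to $\Pi(y^*-y^1)/\rho=-t_0\Pi z/\rho$. This limit is nonzero, since a nonzero element of $\mathcal N(B^\top)$ cannot be supported on a tree. Now (5.4) gives the lower bound for the objective. The upper bound, which is that of [9], follows from (4.1), (5.11), and the convexity of $G$. □

## 6. Lower bounds for other averages

The bound $1/k$ in (5.10) reflects the weight given to the early iterates, and the tail mean avoids it. To limit what other weights can achieve, we estimate the individual iterates.

We keep the problem (5.3) and first study the iteration with $\beta=0$, $\delta_k\equiv1$, and $w^1=y^1=0$. This is exact ADMM, and $u^1$ does not affect the later iterates. It satisfies $y^k\in\partial\phi(w^k)$, relation (3.2), and the equivalent equations

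$$(I+\rho B^\top B)u^{k+1}=B^\top(y^*-y^k+\rho w^k), \tag{6.1}$$
$$u^{k+1}+B^\top(y^{k+1}-y^*)=-\rho B^\top\dot w^k. \tag{6.2}$$

Our earlier proofs used the stepsize rule only through the conclusions of Lemma 3.1, so they apply to this iteration. At the end of the section we show that BOSVS reproduces it. Put $M=(I+\rho BB^\top)^{-1}$.

**Lemma 6.1.** *For sufficiently small $t_0$, the iteration satisfies the hypothesis of Lemma 5.3 at some $k_1$, and $w^k=0$ for $k\le k_1$.*

*Proof.* Let $e^k=M^{k-1}Bg$, which tends to zero. Suppose that $w^k=0$ and $y^k=Bg-e^k$, as is the case for $k=1$. Then (6.1) gives

$$u^{k+1}=B^\top e^{k+1},\qquad y^k+\rho Bu^{k+1}=Bg-e^{k+1}.$$

If $Bg-e^{k+1}\in K$, then $w^{k+1}=0$ and $y^{k+1}=Bg-e^{k+1}$. Since $Bg\notin K$, there is a first $k_1$ with $Bg-e^{k_1+1}\notin K$.

Write the horizontal and vertical parts of $B$ as $B_h=I\otimes D_1$ and $B_v=D_2\otimes I$, where $D_1$ and $D_2$ are one-dimensional difference matrices. Then

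$$B_hB^\top B=L_hB_h,\qquad L_h=I\otimes D_1D_1^\top+D_2^\top D_2\otimes I.$$

The matrix $L_h$ is irreducible, with nonpositive off-diagonal entries and nonnegative row sums. Hence $(I+\rho L_h)^{-1}$ has positive entries and row sums at most 1. Since $e^k$ lies in the range of $B$, this matrix maps the horizontal part of $e^k$ to that of $e^{k+1}$. The same argument applies to the vertical part. The entries of $Bg$ lie in $(0,1+t_0]$, and therefore so do those of every $e^k$.

Each entry of $Bg$ is within $t_0$ of the corresponding entry $a\in\{\frac12,1\}$ of $Bg_0$. The same entry of $Bg-e^k$ thus has modulus at most $a+2t_0$. So the slack blocks of $Bg-e^k$ always have norm less than $\sqrt2$. For a tight block and $t_0\le1/6$, expanding the square gives

$$\|(Bg-e^k)_j\|^2\le2+2t_0^2-\tfrac12\big((e^k)_j'+(e^k)_j''\big).$$

Consequently, both entries of some tight block of $e^{k_1+1}$ are less than $4t_0^2$. By the positivity just established, $\|e^{k_1}\|\le ct_0^2$, with $c$ independent of $t_0$. In particular $k_1\ge2$, and

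$$x^{k_1}=(B^\top e^{k_1},\,0,\,Bg-e^{k_1})$$

is within $ct_0^2\le\nu t_0$ of $x(t_0)$. Finally, $y^{k_1}$ lies in the range of $B$, so it is orthogonal to $Z$. □

Fix such a $t_0$, on which constants may now depend. Write $\omega=\omega_k=k^{-\theta}$, so that

$$\omega^m=k^{-1/2-\theta},\qquad\omega^{2m-1}=k^{-1-\theta}.$$

Let $\chi^k=y^k+\rho w^k$ and $\varepsilon_k=\|\dot\chi^k\|$. The next proof begins with the standard monotonicity of the ADMM residual; compare [5, 11].

**Lemma 6.2.** *We have $\dot x^k=\mathcal O(\omega^{2m-1})$, while $u^k$, $w^k$, and $\pi^k$ are $\mathcal O(\omega^m)$.*

*Proof.* Put $a^k=\dot\chi^k-2\rho\dot w^k$. Since $\langle\dot y^k,\dot w^k\rangle\ge0$, the norms of $a^k$, $\dot y^k$, and $\rho\dot w^k$ are at most $\varepsilon_k$. Taking increments in (6.1) and in $\chi^{k+1}=y^k+\rho Bu^{k+1}$ gives $(I+\rho B^\top B)\dot u^{k+1}=-B^\top a^k$ and

$$2\dot\chi^{k+1}-\dot\chi^k=a^k+2\rho B\dot u^{k+1}=(2M-I)a^k. \tag{6.3}$$

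The squared norm of the middle expression is $\|a^k\|^2-4\rho\|\dot u^{k+1}\|^2$. Therefore

$$\varepsilon_{k+1}^2+\|\dot\chi^{k+1}-\dot\chi^k\|^2+2\rho\|\dot u^{k+1}\|^2\le\varepsilon_k^2.$$

Since $\dot\chi^{k+1}-\dot\chi^k=\rho(B\dot u^{k+1}-\dot w^k)$, it follows that

$$\|\dot u^{k+1}\|^2+\|\dot w^k\|^2\le c(\varepsilon_k^2-\varepsilon_{k+1}^2). \tag{6.4}$$

Next, consider $\Psi(y)=\phi^*(y)+\frac12\|B^\top(y-y^*)\|^2$, where $\phi^*\ge0$ is the convex conjugate of $\phi$. We have $\Psi(y^*)=0$. By (6.2) and (3.2), a subgradient of $\Psi$ at $y^{k+1}$ is

$$w^{k+1}+BB^\top(y^{k+1}-y^*)=-\rho^{-1}\dot y^k-\rho BB^\top\dot w^k.$$

Evaluating the subgradient inequality at $y^*$ and at $y^k$ gives

$$\Psi(y^{k+1})\le c\varepsilon_k\omega_k,\qquad\|\dot y^k\|^2\le2\rho\big(\Psi(y^k)-\Psi(y^{k+1})\big)+c\|\dot w^k\|^2.$$

The sequence $\varepsilon_k$ is nonincreasing and $\mathcal O(\omega_k)$. Together with (6.4), these inequalities imply

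$$k\varepsilon_{2k}^2\le\sum_{j>k}\varepsilon_j^2\le c\big(\Psi(y^{k+1})+\varepsilon_k^2\big)\le c\varepsilon_k\omega_k.$$

Thus $\lambda_k=k\varepsilon_k/\omega_k$ satisfies $\lambda_{2k}^2\le c\lambda_k$. It is bounded along the powers of 2, and hence for all $k$ by the monotonicity of $\varepsilon_k$. So $\varepsilon_k=\mathcal O(\omega^{2m-1})$, and the bound on $\dot x^k$ follows.

Finally, $\Psi(y^k)=\mathcal O(\omega^{2m})$, so $B^\top(y^k-y^*)=\mathcal O(\omega^m)$. The remaining bounds follow from (6.2), (3.2), and $s^k=y^k-\gamma w^k$. □

Each tight block of $w^k$ has the form $w_j^k=r_j^ks_j^k$, where $r_j^k=\|w_j^k\|/\sqrt2$. We now find the exact order of these coefficients.

**Lemma 6.3.** *With $m_j=2^{d-j}$,*
$$r_j^k\asymp\omega^{2m-2m_j}\quad(1\le j\le d),\qquad\langle\zeta^d,w^k\rangle\asymp\omega^{2m-1}.$$

*Proof.* We omit the superscript $k$. By (5.6) and Lemma 6.2, $v_j=\mathcal O(\omega^{m_j})$. By Lemma 5.3, $v_d'\asymp\omega$. Since $\pi=\mathcal O(\omega^m)$ and $m_j<m$, downward induction in (5.5) gives

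$$-v_j'\asymp\omega^{m_j}\quad(1\le j<d),\qquad\pi_1\asymp\omega^m.$$

By (6.2), $u$ lies in the range of $B^\top$. Hence $\|u\|\le c\|Bu\|\le c\|w\|+\mathcal O(\omega^{2m-1})$. By (3.1), $\pi=-u-\gamma B^\top w+\mathcal O(\omega^{2m-1})$. It follows that $\|w\|\asymp\omega^m$.

We also have $\langle\zeta^j,w\rangle=\langle\zeta^j,w-Bu\rangle=\mathcal O(\omega^{2m-1})$. Since $\Pi w=0$, for $j<d$ this reads

$$r_{j+1}(1+v_{j+1}'')=r_j(v_j''-v_j')+\mathcal O(\omega^{2m-1}). \tag{6.5}$$

Thus $r_2,\dots,r_d$ are $o(\omega^m)$, and consequently $r_1\asymp\omega^m$. This is the claim for $j=1$.

Whenever $r_j>0$, we have $\|s_j\|=\sqrt2$, so $v_j''=-v_j'-\frac12\|v_j\|^2$. Therefore $v_j'-v_j''=(2+o(1))v_j'$. If the claim holds for some $j<d$, the first term on the right of (6.5) is positive and has exact order $\omega^{2m-m_j}$. It dominates the remainder because $m_j\ge2$. This proves the claim for $j+1$.

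Finally, $\langle\zeta^d,w\rangle=r_d(v_d'-v_d'')\asymp\omega^{2m-1}$. □

All tight blocks of $w^k$ are therefore nonzero for large $k$, even though $w^*=0$. This lets us linearize the increments, much as one does in the nondegenerate case [13].

**Lemma 6.4.** *We have $B^\top\dot y^k=o(\omega^{2m-1})$.*

*Proof.* Let $P$ be the orthogonal projection onto the vectors whose slack blocks vanish and whose tight blocks are multiples of $(1,1)$. For large $k$, the tight blocks of $s^k$ have norm $\sqrt2$, so $\langle\dot s_j^k,s_j^k+s_j^{k+1}\rangle=0$. Since $s_j^k=(1,1)+\mathcal O(\omega)$, Lemma 6.2 gives $P\dot s^k=\mathcal O(\omega^{2m})$. Similarly, $\Pi w^k=0$ and $w_j^k=r_j^k((1,1)+v_j^k)$ give $(I-P)\dot w^k=\mathcal O(\omega^{2m})$.

Since $\dot\chi^k=\dot s^k+(\rho+\gamma)\dot w^k$, we obtain $(\rho+\gamma)\dot w^k=P\dot\chi^k+\mathcal O(\omega^{2m})$. Substitution in (6.3) yields

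$$\dot\chi^{k+1}=T\dot\chi^k+\mathcal O(\omega^{2m}),\qquad T=\frac12I+\frac12(2M-I)\Big(I-\frac{2\rho}{\rho+\gamma}P\Big).$$

Both factors in the product have norm at most 1. Hence $\|T\|\le1$, and every eigenvalue of $T$ other than 1 has modulus less than 1. The eigenvalue 1 is semisimple, so $\|T^n(I-T)\|$ decays geometrically.

Unrolling the recurrence gives $(I-T)\dot\chi^k=\mathcal O(\omega^{2m})$, and therefore $\dot\chi^{k+1}-\dot\chi^k=\mathcal O(\omega^{2m})$. It follows that $\varepsilon_k^2-\varepsilon_{k+1}^2=\mathcal O(\omega^{4m-1})$. By (6.4), $\dot u^k$ and $\dot w^k$ are $\mathcal O(\omega^{2m-1/2})$. Taking increments in (6.2) completes the proof. □

**Theorem 6.5.** *Fix $p\ge2$, $d\ge1$, $\gamma\ge0$, and BOSVS parameters with $\beta=0$, $C>0$, and $\delta_{\min}\le1$. Choose $t_0>0$ and then $\kappa>0$ sufficiently small. Apply BOSVS to the problem of degree $d$ with*
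$$A=I,\qquad\alpha=\sqrt2\,\kappa,\qquad f=\kappa B^\top Bg,$$
*starting from $w^1=y^1=0$ and either $u^1=0$ or $u^1=f$. Then (5.10) holds, and*
$$\|u^k-u^*\|\asymp k^{-1/2-\theta},\qquad F(u^k)-F^*\asymp k^{-1-\theta}. \tag{6.6}$$
*Moreover, there are $k_0$ and $c$ such that, for all $k\ge k_0$, every $u$ in the convex hull of $u^{k_0},\dots,u^k$ satisfies*
$$\|u-u^*\|\ge c^{-1}k^{-1/2-\theta},\qquad F(u)-F^*\ge c^{-1}k^{-1-\theta}. \tag{6.7}$$

*Proof.* We first prove the assertions for the iteration with $\delta_k\equiv1$ and $\kappa=1$. By Lemma 6.1, the proof of Theorem 5.4 applies, now with $\Pi(y^*-y^1)=\Pi y^*\ne0$. This gives (5.10).

For (6.7), we bound each error below by a linear functional. Let $\ell_1(u)=(Bu)_1''$. Then $\ell_1(u)\le c\|u\|$. By (3.2) and Lemmas 6.2 and 6.3,

$$\ell_1(u^k)=r_1^k(1+o(1))+\mathcal O(\omega^{2m-1})\asymp\omega^m.$$

Since the tight edges form a tree, there is an image $h$ such that $Bh$ and $\zeta^d$ agree on them. Let $\ell_2(u)=\langle Bh-\zeta^d,Bu\rangle$. This depends only on $\Pi Bu$, so (5.4) gives $\ell_2(u)\le c(F(u)-F^*)$. Since $\Pi w^k=0$ and $B^\top\zeta^d=0$, Lemmas 6.3 and 6.4 give

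$$\ell_2(u^k)=\langle Bh-\zeta^d,Bu^k-w^k\rangle=\rho^{-1}\langle h,B^\top\dot y^{k-1}\rangle+\langle\zeta^d,w^k\rangle\asymp\omega^{2m-1}.$$

Both functionals are linear and $\omega_k$ is decreasing, so (6.7) follows.

For (6.6), only the upper bound on the objective remains. By Lemma 6.2,

$$\langle v^k,w^k\rangle=\langle\pi^k,u^k\rangle-\langle v^k,Bu^k-w^k\rangle=\mathcal O(\omega^{2m}).$$

Hence (2.1) gives $G(u^k,w^k)=\mathcal O(\omega^{2m})$. Replacing $w^k$ by $Bu^k$ changes $G$ by $\mathcal O(\omega^{2m-1})$, as required.

Multiplying $\alpha$, $f$, and $u^1$ by $\kappa$ multiplies all these iterates by $\kappa$. It remains to show that BOSVS generates them when $\kappa$ is small. Suppose that $\delta_j=1$ for all $j<k$. Then $\Delta_k=\delta_{\min}\le1$, so $\hat\delta_k=1$. By Lemma 6.2, the scaled iterates satisfy $\|\dot u^j\|\le c\kappa/j$ for all $j$. The first trial in Step 2 therefore gives

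$$Q_{k+1}\ge-\sum_{j=1}^k\xi^{k-j}\|\dot u^j\|^2\ge-\frac{c\kappa^2}{k^2}.$$

If $c\kappa^2\le C$, the trial is accepted. By induction, $\delta_k=1$ for all $k$. □

In particular, (6.7) shows that both estimates for the tail mean in Theorem 4.1 are attained.

## 7. Conclusion

For total variation problems of degree $d$, the exponents in [9] can be increased by $\theta=1/(2^{d+1}-2)$. For the solution error, the ergodic mean already has this gain, apart from a logarithm when $d=1$. For the objective error, the gain is obtained by discarding the first half of the iterates. Denoising problems with $d+1$ columns show that these bounds are sharp. Under the assumptions of Theorem 6.5, no other weighting of the iterates beyond a fixed index does better. Since $\theta$ tends to zero exponentially in $d$, no exponents larger than $1$ and $1/2$ hold for all image sizes, even when $A=I$ and $\phi$ is strongly convex.

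The results are asymptotic, and we have not estimated how the constants and $k_0$ grow with $d$. For images with $p\ge2$ rows and $n\ge2$ columns, the largest possible degree lies between $n-1$ and $(p-1)(n-1)$. These bounds agree when $p=2$; we have not determined the largest degree for general $p$.
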